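\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\def\bA{\mathbf A}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cG{\mathcal G}\def\cM{\mathcal M}
\def\cD{\mathcal D}\def\cH{\mathcal H}\def\cJ{\mathcal J}\def\cO{\mathcal O}
\def\F{{\rm F}}\def\Err{{\rm Err}}\def\dist{{\rm dist}}

\begin{document}
\title{A Sharp Stability Threshold for Unregularized Tensor Decomposition of Sparse Mixture Multi-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study higher-order orthogonal iteration (HOOI), without regularization, on a mixture multi-layer network with $n$ nodes, $L\le n$ layers and largest edge probability $p$. We assume that the expected tensor is well conditioned with fixed ranks, that $n^2p\ge\log^4n$, and that $Lnp\to\infty$. We show that HOOI has a sharp threshold at $Lnp=\gamma\sqrt{2\log n/\log\log n}$, for an explicit constant $\gamma$ of the model. Above it, HOOI converges linearly from an independent incoherent warm start, has error $O((Lnp)^{-1/2})$ and classifies all layers exactly. The usual spectral start also works if the sum of the layers has enough signal. Below it, if all edge probabilities are of order $p$, no stable fixed point has a consistent node embedding together with a row-wise consistent layer embedding. The words ``row-wise'' can be dropped when $L=n^{o(1)}$. Between the threshold and $Lnp=o(\sqrt L)$, the exact best Tucker approximation is asymptotically orthogonal to the signal. In this range HOOI succeeds by converging to a point whose objective value is a vanishing fraction of the optimum.
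\end{abstract}

\section{Introduction}

A multi-layer network records several kinds of relations among the same $n$ nodes. Its $L$ adjacency matrices form a tensor, and a low-rank Tucker decomposition of this tensor embeds the nodes and the layers at once. The standard algorithm for the decomposition is higher-order orthogonal iteration (HOOI; \citealp{DDV}). Real networks are sparse, so one would like to know how sparse the tensor may be before this algorithm breaks down.

HOOI is well understood when the signal dominates the spectral norm of the noise. Its optimality under Gaussian noise is proved in \citet{ZX}, general perturbation bounds are given in \citet{LRYZ}, and row-wise bounds in \citet{AZ}. For $n\times n\times n$ tensor completion, \citet{CLPC} analyse unregularized gradient descent with about $n^{3/2}$ observed entries. Sharp bounds on the spectral norm of sparse random tensors have recently been obtained by \citet{LP} and \citet{ZZ}. However, if the edge probabilities are of order $p=o(1)$, the signal has size $\sqrt Lnp$, while a single edge gives the noise a norm of at least $1-p$. No argument through the spectral norm can therefore reach below $Lnp\asymp\sqrt L$.

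Existing tensor methods for sparser networks modify the algorithm. \citet{KSX} truncate the rows of every iterate in hypergraph models. \citet{JLLX} introduce the mixture multi-layer stochastic block model (MMSBM) and apply the same truncation in their TWIST procedure. They prove consistency from a warm start when $Lnp\gtrsim\log^4n$. Regularized iterations are also used by \citet{Pen}. For two classes of layers and $Lnp\gtrsim\log^6 n$, \citet{LLX} obtain optimal layer clustering by combining regularization, sample splitting and likelihood refinement. What plain HOOI does in this regime is left open in Section~3.2 of \citet{JLLX}, where it is cautioned that the method may fail.

In this paper we locate the sparsity at which plain HOOI loses stability. As an illustration, take $m$ equally frequent classes of layers. Each class has its own partition into $K$ equal communities, and the partitions are pairwise independent. Edges have probability $p$ within communities and $q$ between them, with $m$, $K$ and $q/p\in(0,1)$ fixed. The threshold is then
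\begin{equation}\label{eq:example}
Ln(p-q)=mK\sqrt{2\log n/\log\log n}.
\end{equation}
At this sparsity there are still nodes that are isolated in every layer.

Our contributions are as follows. All of them assume a well-conditioned expected tensor of fixed ranks, $L\le n$, $n^2p\ge\log^4n$ and $Lnp\to\infty$.

First, we prove that regularization is unnecessary above an explicit threshold of the form (\ref{eq:example}). This holds from an independent incoherent warm start, and also from the leading eigenvectors of the sum of the layers when that sum has enough signal. The error is $O((Lnp)^{-1/2})$ and all layers are classified exactly. For exact classification by TWIST, \citet{JLLX} require $Lnp\gtrsim\sqrt L\log^{5/2}n$.

Secondly, we prove that the threshold is sharp, including its constant, when the edge probabilities are comparable. Below it, every fixed point near the truth is unstable. Here nearness of the layer embedding is measured row by row; for $L=n^{o(1)}$ the spectral norm suffices.

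Finally, we compare HOOI with two related procedures. The exact best Tucker approximation is uninformative between our threshold and $Lnp=o(\sqrt L)$. In the other direction, the regularized iteration is consistent from a warm start as soon as $Lnp\to\infty$.

The scale $\sqrt{\log n/\log\log n}$ is known from sparse matrices, where stars of high degree create localized eigenvectors \citep{KS,BBK}, and we borrow the star decomposition from these papers. The new difficulty for tensors is the feedback between node weights and layer weights, through which a single edge can outweigh the whole signal. We control it by the leave-one-out method \citep{AFWZ,MWCC,AZ}. The usual sup-norm induction needs degrees of order $\log n$. We replace it by an induction on an empirical exponential moment.

The rest of the paper is arranged as follows. Sections~\ref{sec:model} and~\ref{sec:method} describe the model and the algorithm. Section~\ref{sec:prelim} gives the concentration and perturbation bounds, and Section~\ref{sec:main} the main results. Section~\ref{sec:disc} concludes. The proofs follow the references.

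\section{Model framework}\label{sec:model}

\subsection{Mixture multi-layer networks}

We observe symmetric adjacency matrices $A_1,\dots,A_L$ on the node set $[n]$. Layer $l$ has an unknown label $\ell_l\in[m]$, which we regard as fixed. Given symmetric matrices $P_1,\dots,P_m\in[0,1]^{n\times n}$, the entries
$$
A_l(i,k)\sim{\rm Bern}\big(P_{\ell_l}(i,k)\big),\qquad i\le k,\quad l\in[L],
$$
are independent. In the MMSBM, $P_j=\Theta_jB_j\Theta_j^\top$ for a membership matrix $\Theta_j$. Two nodes lie in the same \emph{global community} if their rows in $\bar\Theta=(\Theta_1,\dots,\Theta_m)$ agree. Our theorems use only the low rank of the $P_j$, so they also allow degree corrections and mixed memberships.

Let $p$ be the largest entry of $P_1,\dots,P_m$, and let $\pi_j$ be the fraction of layers with label $j$. Put $Z_l=A_l-P_{\ell_l}$ and
$$
d=Lnp,\qquad M=n^2p,\qquad \omega=\sqrt{n/L}=\sqrt{M/d},\qquad d_0=\sqrt{\frac{2\log n}{\log\log n}}.
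$$
Thus $d$ is the scale of the total degree of a node, and $M$ is the scale of the number of edges in a layer.

\subsection{Adjacency tensor and its decomposition}

Let $\bA$ be the $n\times n\times L$ tensor with slices $A_l$, and let $\cM_a$ denote unfolding along mode $a$. Suppose that $\EE\bA$ has Tucker ranks $(r,r,m)$. Let $\bar U\in\RR^{n\times r}$ be an orthonormal basis of the column space of $\cM_1(\EE\bA)$. For the third mode, such a basis is the matrix $\bar W\in\RR^{L\times m}$ with rows $(L\pi_{\ell_l})^{-1/2}e_{\ell_l}^\top$. Define symmetric $r\times r$ matrices by
$$
P_j=np\,\bar UQ_j\bar U^\top,\qquad Q=\sum_j\pi_jQ_j^2,\qquad \bar Q=\sum_j\pi_jQ_j .
$$

\section{Methodology: HOOI without regularization}\label{sec:method}

The Tucker objective is $F(U,W)=\|\bA\times_1U^\top\times_2U^\top\times_3W^\top\|_\F^2$, where $U\in\RR^{n\times r}$ and $W\in\RR^{L\times m}$ have orthonormal columns. Write ${\rm SVD}_k$ for the top $k$ left singular vectors. Given $U^{(0)}$, set $U^{(-1)}=U^{(0)}$ and, for $t\ge0$,
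\begin{equation}\label{eq:hooi}
\begin{aligned}
W^{(t)}&={\rm SVD}_m\,\cM_3\big(\bA\times_1U^{(t-1)\top}\times_2U^{(t-1)\top}\big),\\
U^{(t+1)}&={\rm SVD}_r\,\cM_1\big(\bA\times_2U^{(t)\top}\times_3W^{(t)\top}\big).
\end{aligned}
\end{equation}
This is Algorithm~1 of \citet{JLLX} with the regularization step deleted. It defines a map $(U^{(t)},W^{(t)})\mapsto(U^{(t+1)},W^{(t+1)})$ on pairs of subspaces.

\begin{definition}
A fixed point of this map is \emph{stable} if both truncated decompositions have a strict singular value gap there, and the Jacobian of the map has spectral radius at most one.
\end{definition}

Let $\dist(U,\bar U)=\min_O\|UO-\bar U\|$, where $O$ ranges over orthogonal matrices, and let $\|\cdot\|_{2,\infty}$ be the largest row norm. We use two errors,
\begin{align*}
\Err(U,W)&=\max\{\dist(U,\bar U),\ \dist(W,\bar W)\},\\
\Err_\infty(U,W)&=\max\big\{\dist(U,\bar U),\ \sqrt L\min_O\|WO-\bar W\|_{2,\infty}\big\}\ \ge\ \Err(U,W).
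\end{align*}
A small value of the second guarantees exact classification of the layers. We abbreviate $\Err(U^{(t)},W^{(t)})$ to $\Err(t)$.

\section{Preliminary results}\label{sec:prelim}

\subsection{Notations and conditions}

We write $X_i$ for the $i$-th row of $X$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. ``W.h.p.'' means with probability tending to one as $n\to\infty$. Constants $c,C$ depend only on the fixed constants in the hypotheses and may change from line to line.

\begin{condition}
For a constant $c_0\in(0,1]$:
\begin{itemize}
\item (A1): $r$ and $m$ are fixed, $\EE\bA$ has Tucker ranks $(r,r,m)$, and the nonzero singular values of its unfoldings are at least $c_0\sqrt Lnp$;
\item (A2): $L\le n$, $M\ge\log^4n$ and $d\to\infty$;
\item (A3): every entry of every $P_j$ is at least $c_0p$.
\end{itemize}
\end{condition}

Condition (A1) is the signal bound in Lemma~3 of \citet{JLLX}. Condition (A2) contains their regime $L\le n$, $d\ge\log^4n$, because $M\ge d$. We use (A3) only in Theorem~\ref{thm:unstable}. The constant in our threshold is
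\begin{equation}\label{eq:gamma}
\gamma=\max_{j\in[m]}\big\|Q^{-1/2}Q_jQ^{-1/2}\big\| .
\end{equation}
Under (A1) we have $\|Q_j\|_\F\le1$ and $c_0^2I\preceq Q\preceq I$, and $1\le\gamma\le c_0^{-2}$.

It is convenient to rescale to $X=\sqrt nU$ and $Y=\sqrt LW$. By (A1), the rows of $\bar X=\sqrt n\bar U$ and $\bar Y=\sqrt L\bar W$ have norm at most $1/c_0$. Up to scaling, the two matrices decomposed in (\ref{eq:hooi}) are
$$
\cA(X,Y)=\frac1d\sum_lY_l\otimes(A_lX)\in\RR^{n\times rm},\qquad
\cB(X)=\frac1M\big({\rm vec}(X^\top A_lX)^\top\big)_{l\le L}\in\RR^{L\times r^2}.
$$
A subscript $P$ or $Z$ means that $A_l$ is replaced by $P_{\ell_l}$ or $Z_l$. The columns of $\cA_P$ always lie in the span of $\bar X$, and those of $\cB_P$ in the span of $\bar Y$. At the truth,
$$
\cA_P(\bar X,\bar Y)=\bar XG,\qquad G=(\sqrt{\pi_1}Q_1,\dots,\sqrt{\pi_m}Q_m),\qquad GG^\top=Q,
$$
and $\cB_P(\bar X)=\bar YG_3$ for an $m\times r^2$ matrix $G_3$. Both $G$ and $G_3$ have full row rank, with singular values in $[c_0,1]$.

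\subsection{A concentration inequality}

\begin{theorem}\label{thm:conc}
Assume (A2), with $r,m$ fixed and $d\ge d_0$. W.h.p., for all $D\in\RR^{n\times r}$ and all $R_1,\dots,R_m\in\RR^{r\times r}$,
\begin{equation}\label{eq:conc}
\Big\|\sum_lZ_lDR_{\ell_l}\Big\|_\F\le\big(d_0+o(d)\big)\max_j\|R_j\|\,\|D\|_\F .
\end{equation}
On the same event, for all $y\in\RR^L$,
\begin{equation}\label{eq:crude}
\Big\|\sum_lA_l\Big\|\le3d,\qquad\Big\|\sum_ly_lZ_l\Big\|\le4d\|y\|_\infty .
\end{equation}
\end{theorem}

\subsection{A region of contraction}

For $X\in\RR^{n\times r}$ define
$$
\alpha(X)=\frac{\|X-\bar X\|_\F}{\sqrt n},\quad
\kappa(X)=\sup_{|y|\le1}\frac{\|\sum_ly_lZ_lX\|_\F}{\sqrt{dM}},\quad
\zeta(X)=\max_l\frac{\|X^\top Z_lX\|_\F}{M}.
$$
Let $\cG(\eta)$ be the set on which all three are at most $\eta$. The quantity $\kappa$ measures the feedback between nodes and layers.

\begin{lemma}[Noise at the truth]\label{lem:truth}
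Under (A1) and (A2), w.h.p.\ $\kappa(\bar X)+\zeta(\bar X)=o(1)$, $\|\cA_Z(\bar X,\bar Y)\|_\F\le C\sqrt{n/d}$ and $\|\cB_Z(\bar X)\|_\F\le C\sqrt{L/d}$.
\end{lemma}

\begin{lemma}[The SVD map]\label{lem:svd}
Let $\bar V\in\RR^{N\times k}$ satisfy $\bar V^\top\bar V=NI$, and let $\Pi^\perp=I-\bar V\bar V^\top/N$. Let $G'$ be a matrix of fixed size and full row rank $k$, with singular values in $[c_0,1]$. Suppose that $T$ and $T'$ are within Frobenius distance $\eta\sqrt N$ of $\bar VG'$, where $\eta\le c$. Then the top $k$ left singular subspace of $T$ has a unique basis $V=\Phi(T)$ with $V^\top V=NI$ and $V^\top\bar V$ symmetric positive definite. Moreover:
\begin{enumerate}
\item[(a)] $\Phi(T)=T\Gamma$ for a matrix $\Gamma$ with $\|\Gamma-G'^+\|\le C\eta$, where $^+$ is the pseudo-inverse;
\item[(b)] $\|\Phi(T)-\Phi(T')-\Pi^\perp(T-T')G'^+\|_\F\le C\eta\|T-T'\|_\F$.
\end{enumerate}
\end{lemma}

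Let $\Phi_1$ and $\Phi_3$ be these maps for $(\bar X,G)$ and $(\bar Y,G_3)$. Outside the stated neighbourhoods, let them be any measurable choice of a basis with the same scaling. Put $Y(X)=\Phi_3(\cB(X))$ and $\|D\|_Q=\|DQ^{1/2}\|_\F$.

\begin{lemma}[Contraction]\label{lem:contr}
Assume (A1), $d\ge d_0$ and the event of Theorem~\ref{thm:conc}. Let $\eta\le c$ and $X,X'\in\cG(\eta)$.
\begin{enumerate}
\item[(a)] $\|Y(X)-\bar Y\|_{2,\infty}\le C\eta$ and $\omega\|Y(X)-Y(X')\|_\F\le C\eta\|X-X'\|_Q$.
\item[(b)] If $Y$ and $Y'$ are within $\eta$ of $\bar Y$ in $\|\cdot\|_{2,\infty}$, then
$$
\|\Phi_1(\cA(X,Y))-\Phi_1(\cA(X',Y'))\|_Q\le\Big(\frac{\gamma d_0}d+o(1)+C\eta\Big)\|X-X'\|_Q+C\eta\,\omega\|Y-Y'\|_\F .
$$
\item[(c)] If $\|D\|_\F\le u\omega$ with $u\le1$, then $X+D\in\cG(\eta+Cu)$.
\end{enumerate}
\end{lemma}

The lemma does not say that $\cG(\eta)$ is mapped into itself. The main work is to show that the iterates stay there.

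\section{Main results}\label{sec:main}

\subsection{Convergence above the threshold}

\begin{theorem}[Convergence of HOOI]\label{thm:conv}
Fix $\varepsilon\in(0,1)$. Assume (A1), (A2) and
$$
d\ge(1+\varepsilon)\gamma d_0 .
$$
Suppose that the initialization is of one of the following types.
\begin{itemize}
\item[(I)] $U^{(0)}$ is independent of $\bA$, $\|U^{(0)}\|_{2,\infty}\le C_0/\sqrt n$ and $\dist(U^{(0)},\bar U)\le c_1$. Here $C_0$ is any constant, and $c_1>0$ depends on $C_0,c_0,r,m,\varepsilon$.
\item[(II)] $U^{(0)}={\rm SVD}_r(\sum_lA_l)$, where $\sigma_r(\bar Q)\ge c_0$ and $d\,\sigma_r(\bar Q)\ge(1+\varepsilon)d_0$.
\end{itemize}
Then the following hold w.h.p., for a constant $\rho<1$ and an orthogonal matrix $O$.
\begin{enumerate}
\item The iterates (\ref{eq:hooi}) converge to a stable fixed point $(\widehat U,\widehat W)$, and for all $t\ge0$,
$$\Err(t)\le C\rho^{t/2}+Cd^{-1/2}.$$
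\item $\Err_\infty(\widehat U,\widehat W)=o(1)$.
\item If $d\ge\log n$, then $\sqrt n\,\|\widehat UO-\bar U\|_{2,\infty}\le C\sqrt{\log n/d}$.
\item If $d/d_0\to\infty$, then $\big\|\widehat UO-\bar U-d^{-1}\sum_lZ_l\bar UQ_{\ell_l}Q^{-1}\big\|_\F=o(d^{-1/2})$.
\end{enumerate}
\end{theorem}

Part~4 says that, to first order, the limit equals one oracle step taken from the truth. Some condition on the start is expected to be necessary. When the layers cancel in the sum, \citet{LZZ} give low-degree evidence that efficient recovery needs $d$ of order $\sqrt L$, up to logarithms.

\begin{corollary}[Layer and node clustering]\label{cor:cluster}
Under the conditions of Theorem~\ref{thm:conv}, w.h.p.\ $\ell_l=\ell_{l'}$ if and only if $|\widehat W_l-\widehat W_{l'}|\le L^{-1/2}$. Suppose further that the model is an MMSBM with ${\rm rank}(\bar\Theta)=r$, and that all global communities have size of order $n$. Then w.h.p.\ K-means on the rows of $\widehat U$ misclassifies a fraction $O(1/d)$ of the nodes. If $d\ge C\log n$, then w.h.p.\ two nodes $i,k$ share a global community if and only if $|\widehat U_i-\widehat U_k|\le(4mn)^{-1/2}$.
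\end{corollary}

The order $\log n$ in the last statement cannot be improved, because of isolated nodes.

\subsection{Instability below the threshold}

\begin{theorem}[Sharpness]\label{thm:unstable}
Fix $\varepsilon\in(0,1)$ and assume (A1)--(A3). There is $c_2>0$ for which the following hold w.h.p.
\begin{enumerate}
\item If $d\le(1-\varepsilon)\gamma d_0$, then no fixed point of HOOI with $\Err_\infty\le c_2$ is stable or is a local maximizer of $F$.
\item If $L\le n^{1-\varepsilon}$ and $d\le(1-\varepsilon)\gamma\sqrt{2\log(n/L)/\log\log n}$, the same is true of the fixed points with $\Err\le c_2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:conv} always applies to $U^{(0)}=\bar U$. Hence, under (A1)--(A3), $d=\gamma d_0$ is the sharp threshold for the existence of a stable fixed point with $\Err_\infty=o(1)$. For $\Err=o(1)$, the threshold has the same order whenever $L\le n^{1-\varepsilon}$, and the same constant when $L=n^{o(1)}$.

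In the example of the Introduction, put $\mu=(p-q)/(Kp)$. On the contrasts of the $j$-th partition, $Q_j$, $Q$ and $\bar Q$ act as $\mu$, $\mu^2/m$ and $\mu/m$. It follows that $\gamma=1/\sigma_r(\bar Q)=m/\mu$. This gives (\ref{eq:example}), and shows that the data-driven start (II) reaches the threshold in that model.

\subsection{The exact Tucker approximation}

\begin{theorem}[The global optimum is uninformative]\label{thm:global}
Assume (A1), (A2) and $d_0\le d=o(\sqrt L)$. Let $(U,W)$ be any global maximizer of $F$, and let $\widetilde\bA=\bA\times_1UU^\top\times_2UU^\top\times_3WW^\top$. Then w.h.p.
$$
\frac{|\langle\widetilde\bA,\EE\bA\rangle|}{\|\widetilde\bA\|_\F\|\EE\bA\|_\F}\le\frac{Cd}{\sqrt L},\qquad \dist(W,\bar W)\ge\sqrt2-o(1).
$$
If the conditions of Theorem~\ref{thm:conv} also hold, then w.h.p.\ $F(\widehat U,\widehat W)/F(U,W)\le Cd^2/L\to0$.
\end{theorem}

In this range, a larger value of the Tucker objective is therefore not evidence of a better estimate.

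\subsection{What regularization adds}

Before each update, the iteration of \citet{JLLX} shrinks the rows of $U$ and $W$ to norms at most $\delta_1$ and $\delta_2$ and then orthonormalizes.

\begin{theorem}[Regularized iteration]\label{thm:reg}
Assume (A1) and (A2). Let $\|\bar U\|_{2,\infty}\le\delta_1\le C_0/\sqrt n$ and $\|\bar W\|_{2,\infty}\le\delta_2\le C_0/\sqrt L$. W.h.p., from every start with $\Err(0)\le c$, the regularized iteration satisfies $\Err(t)\le Cd^{-1/2}$ for all $t\ge1$.
\end{theorem}

For fixed ranks and a sufficiently warm start, this removes the logarithmic factors from Corollary~1 of \citet{JLLX}. It also covers the range of Theorem~\ref{thm:unstable}(2), in which plain HOOI has no stable fixed point near the truth.

\section{Conclusion and discussion}\label{sec:disc}

Under our conditions, three versions of the Tucker decomposition need three different sparsity levels. The regularized iteration needs only $Lnp\to\infty$. Plain HOOI becomes stable at $\gamma\sqrt{2\log n/\log\log n}$. The exact optimum remains uninformative from there on as long as $Lnp=o(\sqrt L)$.

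Some questions remain. Theorem~\ref{thm:unstable} concerns fixed points. It does not describe the trajectory below the threshold, and it does not rule out early stopping. When $L$ is a power of $n$, the constant for the weaker error $\Err$ is determined only between the values given by $\log(n/L)$ and $\log n$. The threshold is asymptotic, and the $\log\log n$ scale makes the approach to it slow. It would also be interesting to treat hypergraphs, where a node of high degree acts nonlinearly on its neighbours.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2020)]{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem[Agterberg and Zhang(2025)]{AZ} J. Agterberg and A. R. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. \emph{J. Amer. Statist. Assoc.}, 2025.
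\bibitem[Benaych-Georges et al.(2019)]{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem[Cai et al.(2022)]{CLPC} C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. \emph{Oper. Res.} 70, 2022.
\bibitem[De Lathauwer et al.(2000)]{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
\bibitem[Gu\'edon and Vershynin(2016)]{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem[Jing et al.(2020)]{JLLX} B.-Y. Jing, T. Li, Z. Lyu and D. Xia. Community detection on mixture multi-layer networks via regularized tensor decomposition. arXiv:2002.04457, 2020.
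\bibitem[Ke et al.(2019)]{KSX} Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503, 2019.
\bibitem[Klein and Rio(2005)]{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem[Krivelevich and Sudakov(2003)]{KS} M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. \emph{Combin. Probab. Comput.} 12, 2003.
\bibitem[Le et al.(2017)]{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
\bibitem[Lei and Rinaldo(2015)]{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem[Lei et al.(2023)]{LZZ} J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773, 2023.
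\bibitem[Lucca and Pesenti(2026)]{LP} K. Lucca and L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.
\bibitem[Luo et al.(2021)]{LRYZ} Y. Luo, G. Raskutti, M. Yuan and A. R. Zhang. A sharp blockwise tensor perturbation bound for orthogonal iteration. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Lyu et al.(2023)]{LLX} Z. Lyu, T. Li and D. Xia. Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598, 2023.
\bibitem[Ma et al.(2020)]{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.} 20, 2020.
\bibitem[Pensky(2025)]{Pen} M. Pensky. Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423, 2025.
\bibitem[Tropp(2016)]{Tr} J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016.
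\bibitem[Zhang and Xia(2018)]{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Zhou and Zhu(2026)]{ZZ} Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.
\end{thebibliography}

\section{Proofs}

Besides the Chernoff, Bernstein and Wedin inequalities, we use three known results.

\begin{itemize}
\item[(F1)] (Talagrand's inequality; \citealp{KR}.) Let $\xi_a$ be independent centred random vectors with $|\xi_a|\le b$, $\sum\EE|\xi_a|^2\le v$ and $\sup_{|u|=1}\sum\EE\langle u,\xi_a\rangle^2\le w$. Then $|\sum\xi_a|\le2\sqrt v+C\sqrt{wx}+Cbx$ with probability at least $1-e^{-x}$. One may always take $w=v$. Unless stated otherwise, we take $x=5\log n$.
\item[(F2)] \citep{LLV}. Let $B$ be the adjacency matrix of a simple graph with independent edges, and let $d_1=n\max\EE B(i,k)$. The following holds with probability at least $1-1/n$. If the edges at any set of at most $10n/d_1$ nodes are deleted, and the resulting graph $B'$ has maximal degree $d_2$, then $\|B'-\EE B\|\le C(\sqrt{d_1}+\sqrt{d_2})$.
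\item[(F3)] \citep{Tr}. Independent positive semidefinite $L\times L$ matrices $S_i$ satisfy $\EE\|\sum S_i\|\le2\|\sum\EE S_i\|+C\log(2L)\,\EE\max_i\|S_i\|$.
\end{itemize}

The \emph{union graph} is the multigraph formed by the edges of all layers. Let $\deg_i=\sum_{l,k}A_l(i,k)$, $\Delta=\max_i\deg_i$ and $H=\{i:\deg_i>10d\}$. Write $A_l=A_l^{\rm hi}+A_l^{\rm lo}$, where $A_l^{\rm hi}$ consists of the edges that meet $H$.

\subsection{Proof of Theorem~\ref{thm:conc}}

\begin{lemma}\label{lem:hubs}
Assume (A2) and $d\ge d_0$. If $d\ge\log n$, then w.h.p.\ $H$ is empty. If $d<\log n$, put $h=\lceil4\log n/d\rceil$. Then w.h.p.:
\begin{enumerate}
\item[(a)] $|H|\le n/d$, $\Delta\le10\log n$ and $\Delta\le d_0^2+o(d^2)$;
\item[(b)] every ball of radius two in the union graph contains at most $h$ nodes of $H$;
\item[(c)] every layer has at most $2\Delta\lceil Me^{-d/4}+h\rceil$ edges that meet $H$.
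\end{enumerate}
\end{lemma}

\begin{proof}
We have $\PP(\deg_i\ge k)\le(ed/k)^k$. This gives the claim for $d\ge\log n$ and the first two claims of (a). For the third, fix $\delta>0$ and take $k=(1+\delta)d_0^2+\delta d^2$. Then $\log(k/(ed))\ge(\frac12-o(1))\log\log n$, so the probability is at most $n^{-1-\delta+o(1)}$.

Fix a set $S$ of $s$ nodes, and condition on the presence of at most $2s$ given edges. If $S\subset H$, then more than $5ds-2s\ge4ds$ other edges meet $S$. Their expected number is at most $ds$. Hence the conditional probability that $S\subset H$ is at most $(e/4)^{4ds}\le e^{-ds}$.

For (b), suppose that a ball contains $s=h$ nodes of $H$. Start from its centre and add these nodes in turn. Each is either already present, or is attached to the current tree by a new path of length at most two. The probability is thus at most $n[(2s+1)(1+d+d^2)]^se^{-ds}\le ne^{-ds/2}\le1/n$.

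For (c), let $s=\lceil Me^{-d/4}+h\rceil$. A layer that violates (c) contains $s$ node-disjoint edges, each with an endpoint in $H$. This has probability at most $L(M^s/s!)e^{-ds}\le ne^{-ds/2}\le1/n$.
\end{proof}

If $d\ge\log^2n$, the matrix Bernstein inequality gives $\|\sum_{l:\ell_l=j}Z_l\|=o(d)$ for each $j$, and (\ref{eq:conc}) follows.

Let $d<\log^2n$. With probability $1-O(d^6/n)$, no set of $k\le5$ nodes spans $k+1$ edges of the union graph. Then each node meets at most one loop or repeated edge, so passing to simple graphs changes the norms below by $O(1)$. Also, two nodes have at most two common neighbours.

Apply (F2) to the simple graph formed by the layers of class $j$, deleting the edges at $H$. Its expectation differs from $L\pi_jP_j$ by $O(d^2/n)$ in norm. Hence
$$
\Big\|\sum_{l:\ell_l=j}(A_l^{\rm lo}-P_j)\Big\|\le C\sqrt d=o(d).
$$
Next let $N=\sum_lA_l^{\rm hi}$, which vanishes unless $d<\log n$. Bounding row by row gives
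$$\Big\|\sum_lA_l^{\rm hi}DR_{\ell_l}\Big\|_\F\le\|N\|\max_j\|R_j\|\,\|D\|_\F.$$
In the simple version of $N$, Lemma~\ref{lem:hubs}(b) shows that $N_{HH}^2$ has row sums at most $3h$, and that $N_{HH^c}N_{HH^c}^\top$ has row sums at most $\Delta+2h$. Since $h=o(d^2)$,
$$\|N\|\le\sqrt{\Delta+2h}+\sqrt{3h}+O(1)\le d_0+o(d).$$
This proves (\ref{eq:conc}). Taking $R_j=I$ gives the first bound in (\ref{eq:crude}). The second follows from the entrywise bound $|\sum_l y_lZ_l|\le\|y\|_\infty\sum_l(A_l+P_{\ell_l})$. \qed

\subsection{Proof of Lemma~\ref{lem:truth}}

Apply (F1). Up to constants, $(v,w,b)$ equals $(n/d,1/d,1/d)$ for $\cA_Z(\bar X,\bar Y)$, equals $(L/M,1/M,1/M)$ for $\cB_Z(\bar X)$, and equals $(1/M,1/M,1/M)$ for a single row of $\cB_Z(\bar X)$. As $n/M=L/d$, this gives all claims except the one on $\kappa$.

Split each $Z_l$ into its upper and strictly lower triangular parts. Fix one part $Z_l'$ and one column $x$ of $\bar X$. The $n\times L$ matrix with columns $Z_l'x$ has independent centred entries of variance at most $Cnp$. Its rows $\xi_i$ satisfy $\sum_i\EE\xi_i^\top\xi_i\preceq CMI$. Integrating the tail bound in (F1) gives $\EE\max_i|\xi_i|^2\le C(d\log n+\log^2n)$. By (F3),
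$$\EE\kappa(\bar X)^2\le C\,\frac{M+d\log^2n+\log^3n}{dM}\to0.\qquad\qed$$

\subsection{Proof of Lemma~\ref{lem:svd}}

Let $S=T^\top T/N$ and $K=T^\top\bar V/N$. Let $S^\dagger$ be the pseudo-inverse of the best rank-$k$ approximation of $S$. The projection onto the top left singular subspace of $T$ is $TS^\dagger T^\top/N$. Applying it to $\bar V$ and normalizing gives
$$
\Phi(T)=T\Gamma,\qquad\Gamma=S^\dagger K(K^\top S^\dagger K)^{-1/2}.
$$
Near $(G'^\top G',G'^\top)$, the top $k$ eigenvalues of $S$ are separated from the others. So $\Gamma$ is a smooth function of the fixed-size pair $(S,K)$ with bounded derivatives, and it equals $G'^+$ at the centre. This proves (a).

It also shows that $\Phi$ has a bounded second derivative for the norm $N^{-1/2}\|\cdot\|_\F$, uniformly in $N$. At $T=\bar VG'$, the derivative $\dot\Phi$ in direction $\dot T$ satisfies $\Pi^\perp\dot\Phi=\Pi^\perp\dot TG'^+$. The two normalizations of $\Phi$ make $\bar V^\top\dot\Phi$ both antisymmetric and symmetric, hence zero. Integrating the derivative along the segment from $T'$ to $T$ gives (b). \qed

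\subsection{Proof of Lemma~\ref{lem:contr}}

The definition of $\kappa$ and duality give, for all $D$ and $E$,
\begin{equation}\label{eq:dual}
\|\cA_Z(X,E)\|_\F\le\kappa(X)\,\omega\|E\|_\F,\qquad
\frac1M\Big(\sum_l\|D^\top Z_lX\|_\F^2\Big)^{1/2}\le\frac{\sqrt r\,\kappa(X)}{\omega}\|D\|_\F .
\end{equation}

(a) Let $D=X-X'$. The bounds on $\alpha$ and $\zeta$ show that every row of $\cB(X)-\bar YG_3$ is $O(\eta)$. Lemma~\ref{lem:svd}(a) gives the first claim. The matrix $\cB_P(X)-\cB_P(X')$ has norm at most $C\|D\|_\F/\omega$ and is annihilated by $\Pi^\perp$. By (\ref{eq:dual}), $\|\cB_Z(X)-\cB_Z(X')\|_\F\le C\eta\|D\|_\F/\omega$. Now apply Lemma~\ref{lem:svd}(b).

(b) By (\ref{eq:dual}), both $\cA(X,Y)$ and $\cA(X',Y')$ are within $C\eta\sqrt n$ of $\bar XG$. Let $E=Y-Y'$. The difference of the two $\cA_P$ terms has norm at most $C(\|D\|_\F+\omega\|E\|_\F)$ and is annihilated by $\Pi^\perp$. The remaining difference is
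\begin{equation}\label{eq:split}
\cA_Z(X,Y)-\cA_Z(X',Y')=\cA_Z(D,\bar Y)+\cA_Z(D,Y-\bar Y)+\cA_Z(X',E).
\end{equation}
By (\ref{eq:crude}) and (\ref{eq:dual}), these three terms have norms at most $C\|D\|_\F$, $C\eta\|D\|_\F$ and $\eta\omega\|E\|_\F$. Since $G^+=G^\top Q^{-1}$,
$$
\cA_Z(D,\bar Y)G^+Q^{1/2}=\frac1d\sum_lZ_l\,(DQ^{1/2})\,Q^{-1/2}Q_{\ell_l}Q^{-1/2}.
$$
By (\ref{eq:conc}), this has Frobenius norm at most $(\gamma d_0/d+o(1))\|D\|_Q$. Lemma~\ref{lem:svd}(b) completes the proof.

(c) We have $\|D\|_\F/\sqrt n\le u$, and $\kappa(D)\le4u$ by (\ref{eq:crude}). Also, for each $l$,
\begin{equation}\label{eq:zeta}
M^{-1}\big\|(X+D)^\top Z_l(X+D)-X^\top Z_lX\big\|_\F\le2\kappa(X)u+4u^2.\qquad\qed
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv}}

We work on the events of Theorem~\ref{thm:conc} and Lemmas~\ref{lem:truth} and~\ref{lem:hubs}. The probabilities in Step~2 are computed without conditioning on these events.

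In suitable bases, HOOI is the recursion
$$
X^{t+1}=\Psi(X^t,X^{t-1}),\qquad\Psi(X,X')=\Phi_1\big(\cA(X,Y(X'))\big),\qquad X^{-1}=X^0 .
$$
By Lemma~\ref{lem:contr}, we can fix constants $\eta>0$ and $\rho<1$ such that, for arguments in $\cG(\eta)$,
\begin{equation}\label{eq:lip}
\|\Psi(X,X')-\Psi(\tilde X,\tilde X')\|_Q\le\rho\max\{\|X-\tilde X\|_Q,\|X'-\tilde X'\|_Q\}.
\end{equation}
We take $\eta$ so small that also $\|Y(X)-\bar Y\|_{2,\infty}\le1/2$ on $\cG(\eta)$. Lemmas~\ref{lem:truth}--\ref{lem:contr} give $\bar X\in\cG(o(1))$ and
\begin{equation}\label{eq:onestep}
\omega\|Y(\bar X)-\bar Y\|_\F+\|\Psi(\bar X,\bar X)-\bar X\|_Q\le C\sqrt{n/d}.
\end{equation}

On $\RR^n$ we use the Orlicz norm
$$\|v\|_\psi=\inf\Big\{a>0:\frac1n\sum_ie^{d|v_i|/a}\le e^d\Big\}.$$
The all-ones vector has norm one. By the definition and Jensen's inequality,
\begin{equation}\label{eq:orlicz}
\|v\|_\infty\le\|v\|_\psi\Big(1+\frac{\log n}d\Big),\qquad
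\frac1n\sum_ie^{a|v_i|}\le e^{a\|v\|_\psi}\quad\text{if }0\le a\|v\|_\psi\le d .
\end{equation}

\paragraph{Step 1: auxiliary sequences.}
Let $s$ denote a node or a layer. The \emph{$s$-entries} of $\bA$ are those that involve $s$. Call $X^0$ \emph{admissible} if for each $s$ there is a matrix $X^{0,s}$, with $\|X^{0,s}\|_\F^2\le rn$, that does not depend on the $s$-entries, and if w.h.p.\ the distances $\delta_0^s=\|X^0-X^{0,s}\|_Q$ satisfy
\begin{equation}\label{eq:adm}
\alpha(X^0)\le\eta_0,\qquad\max_s\delta_0^s=o(\omega),\qquad\max_{i\in[n]}|X_i^{0,i}|\le C_0,\qquad\|(\delta_0^i)_{i\in[n]}\|_\psi\le C_0 .
\end{equation}
The constant $\eta_0>0$ is chosen last and depends on $C_0$. A start of type (I) is admissible with $X^{0,s}=X^0$. Type (II) is treated in Step~5.

Let $b=C_*(1+\log n/d)$, where $C_*$ is a constant fixed in Step~3, and let $\beta=(\sqrt{d\log n}+b\log n)/d$. Since $d\ge d_0$ and $M\ge\log^4n$,
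\begin{equation}\label{eq:sizes}
b=o(\log n),\qquad b\log n=o(\sqrt M),\qquad\beta=o(\omega).
\end{equation}
Let $\mathcal T$ scale down each row $x$ of a matrix, where necessary, so that $|xQ^{1/2}|\le b$. This map is nonexpansive for $\|\cdot\|_Q$. For large $C_*$, (\ref{eq:orlicz}) and (\ref{eq:adm}) give $\mathcal TX^0=X^0$. We may therefore replace $X^{0,s}$ by $\mathcal TX^{0,s}$.

Define $\cA^s$ and $\cB^s$ by replacing the $s$-entries with their means. Put $X^{-1,s}=X^{0,s}$ and
$$
Y^{t,s}=\Phi_3(\cB^s(X^{t-1,s})),\qquad\check X^{t+1,s}=\Phi_1(\cA^s(X^{t,s},Y^{t,s})),\qquad X^{t+1,s}=\mathcal T\check X^{t+1,s}.
$$
Only these auxiliary sequences are truncated. They are independent of the $s$-entries, and they always satisfy $\|X^{t,s}\|_\F^2\le rn$ and $\|X^{t,s}\|_{2,\infty}\le b/c_0$. Set $\delta_t^s=\|X^t-X^{t,s}\|_Q$ and
$$
f_t^s=\|(\cA-\cA^s)(X^{t,s},Y^{t,s})\|_\F+\omega\|(\cB-\cB^s)(X^{t-1,s})\|_\F .
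$$

\paragraph{Step 2: concentration.}
Let $t_*=\lceil\log^2n\rceil$. Condition on everything except the $s$-entries, and apply (F1) and a union bound. Then w.h.p.\ the following bounds hold for all $t\le t_*$. For every layer $l$, with $X=X^{t,l}$,
\begin{equation}\label{eq:layer}
\|Z_lX\|_\F\le C\sqrt M,\quad\|X^\top Z_lX\|_\F=o(M),\quad\sum_{i,k}A_l(i,k)|X_k-\bar X_k|^2\le M\alpha(X)^2+o(M).
\end{equation}
Here we used (\ref{eq:sizes}), and the three parameter triples in (F1) are, up to constants, $(M,np,b)$, $(M,M,b^2)$ and $(Mb^2,Mb^2,b^2)$. For every node $i$, with $X=X^{t,i}$ and $Y=Y^{t,i}$,
\begin{equation}\label{eq:node}
\|(\cA-\cA^i)(X,Y)\|_\F\le C\beta(1+|X_i|)\|Y\|_{2,\infty},\qquad\|(\cB-\cB^i)(X)\|_\F\le C\beta|X_i|/\omega^2 .
\end{equation}
Indeed, the first sum has total variance at most $C(1+|X_i|^2)\|Y\|_{2,\infty}^2/d$ and summands of norm at most $Cb\|Y\|_{2,\infty}/d$. For the second sum, these quantities are $C|X_i|^2d/M^2$ and $Cb|X_i|/M$.

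For $d\ll\log n$ we have $\beta\gg b$, so (\ref{eq:node}) cannot keep the rows below $b$. We need a finer bound on
$$g_t^i=|\cA_Z(X^{t,i},Y^{t,i})_i|.$$
Let $\lambda=2\sqrt{rm}/c_0$ and $\Lambda=2e^{\lambda(2+1/c_0)}$. Call $(t,i)$ \emph{regular} if
$$
\|Y^{t,i}\|_{2,\infty}\le2/c_0\qquad\text{and}\qquad\frac1n\sum_k\exp(\lambda|X_k^{t,i}|)\le\Lambda .
$$
Regularity does not depend on the $i$-entries. The vector $d\,\cA_Z(X,Y)_i$ has $rm$ coordinates of the form $\sum_{l,k}Z_l(i,k)Y_{lj}X_{ka}$, and $\EE e^{xZ_l(i,k)}\le\exp(pe^{|x|})$ for real $x$. Bounding the norm by $\sqrt{rm}$ times the largest coordinate, we get
$$\EE\big[e^{dg_t^i};\ (t,i)\text{ regular}\big]\le2rm\,e^{\Lambda d}.$$
Let $g_i$ be the maximum of $g_t^i$ over those $t\le t_*$ for which $(t,i)$ is regular, or zero if there are none. Since $t_*=o(e^d)$, Markov's inequality gives $n^{-1}\sum_ie^{dg_i}\le e^{(\Lambda+1)d}$ w.h.p. By Jensen's inequality,
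\begin{equation}\label{eq:g}
\|g\|_\psi\le\Lambda+1 .
\end{equation}

\paragraph{Step 3: induction.}
Let $D_i=\delta_0^i+C_2(1+g_i)$. We claim that, uniformly over $t\le t_*$,
\begin{equation}\label{eq:ind}
\|X^t-\bar X\|_Q\le\eta_0\sqrt n,\qquad\max_s\delta_t^s=o(\omega),\qquad|X_i^{t,i}|\le C_1,\qquad\delta_t^i\le D_i\quad(i\in[n]).
\end{equation}
The constants $C_1\ge C_0$ and $C_2$ will not depend on $C_*$ or $\eta_0$. By (\ref{eq:adm}) and (\ref{eq:g}), $\|(C_1+D_i)_i\|_\psi$ is at most
$$C_*:=C_1+C_0+C_2(\Lambda+2).$$
Thus (\ref{eq:ind}) and (\ref{eq:orlicz}) imply
\begin{equation}\label{eq:rows}
|X_i^tQ^{1/2}|\le C_1+D_i\le b,\qquad\|(|X_i^t|)_i\|_\psi\le C_*/c_0 .
\end{equation}
The claim holds at $t=0$. Suppose that it holds up to time $t$.

\emph{The iterates lie in $\cG(\eta)$.} Put $E=X^t-\bar X$ and let $|y|\le1$. We have $\|\sum_ly_lP_{\ell_l}E\|_\F\le\sqrt{dM}\,\alpha(X^t)$. If nonnegative matrices $N_l$ satisfy $\sum_{l,k}N_l(i,k)\le\tau$ for all $i$, the Cauchy--Schwarz inequality gives
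\begin{equation}\label{eq:cs}
\Big\|\sum_ly_lN_lE\Big\|_\F^2\le\tau\max_l\sum_{i,k}N_l(i,k)|E_k|^2 .
\end{equation}
For $N_l=A_l^{\rm lo}$, take $\tau=10d$ and write $E=(X^{t,l}-\bar X)+(X^t-X^{t,l})$. By (\ref{eq:layer}) and (\ref{eq:ind}), the last sum in (\ref{eq:cs}) is at most
$$2M\alpha(X^{t,l})^2+o(M)+Cd(\delta_t^l)^2\le2M\alpha(X^t)^2+o(M).$$
For $N_l=A_l^{\rm hi}$ we may assume $d<\log n$. Take $\tau=\Delta$. By (\ref{eq:rows}) and Lemma~\ref{lem:hubs}(c), the right side of (\ref{eq:cs}), divided by $dM$, is of order at most
$$
\frac{b^2\Delta^2(Me^{-d/4}+h)}{dM}=O\Big(\frac{e^{-d/4}\log^4n}{d^3}+\frac{\log^5n}{d^4M}\Big)=o(1).
$$
These bounds and Lemma~\ref{lem:truth} control $\kappa(X^t)$. To control $\zeta(X^t)$, compare $X^t$ with $X^{t,l}$ in layer $l$ by (\ref{eq:zeta}), and use (\ref{eq:layer}). We obtain
\begin{equation}\label{eq:good}
\kappa(X^t)\le C\alpha(X^t)+o(1),\qquad\zeta(X^t)=o(1).
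\end{equation}
For small $\eta_0$ it follows that $X^t\in\cG(\eta/2)$. By Lemma~\ref{lem:contr}(c), every $X^{t,s}$ lies in $\cG(\eta)$. The same holds at time $t-1$.

\emph{One step of the recursion.} By (\ref{eq:layer}) and (\ref{eq:node}), $\|(\cB-\cB^s)(X^{t-1,s})\|_\F=o(1)$. By Lemma~\ref{lem:svd}(b), $\|Y^{t,s}-Y(X^{t-1,s})\|_\F$ is at most $C$ times this quantity. Hence $Y^{t,s}$ is row-wise within $C\eta$ of $\bar Y$, and $\|Y^{t,s}\|_{2,\infty}\le2/c_0$. Using (\ref{eq:layer}) and (\ref{eq:node}) again,
\begin{equation}\label{eq:f}
\max_sf_t^s=o(\omega),\qquad\max_{i\in[n]}f_t^i\le C\beta .
\end{equation}
These bounds do not depend on the $o(\omega)$ term in (\ref{eq:ind}). Lemmas~\ref{lem:svd}(b) and~\ref{lem:contr}(b) give $\|\Psi(X^{t,s},X^{t-1,s})-\check X^{t+1,s}\|_Q\le Cf_t^s$. With (\ref{eq:lip}),
\begin{equation}\label{eq:rec}
\|X^{t+1}-\check X^{t+1,s}\|_Q\le\rho\max\{\delta_t^s,\delta_{t-1}^s\}+Cf_t^s .
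\end{equation}

\emph{Every $(t,i)$ is regular.} The fraction of nodes with $|X_k^t-\bar X_k|>1$ is at most $\alpha(X^t)^2$. By the Cauchy--Schwarz inequality, (\ref{eq:orlicz}) and (\ref{eq:rows}),
$$
\frac1n\sum_ke^{\lambda|X_k^t|}\le e^{\lambda(1+1/c_0)}+\alpha(X^t)e^{\lambda C_*/c_0}\le\tfrac32e^{\lambda(1+1/c_0)},
$$
provided $\eta_0$ is small. As $\delta_t^i\le b$, only $O(b^2)$ rows of $X^{t,i}$ differ from those of $X^t$ by more than one. Each has norm $o(\log n)$, so together they contribute $n^{-1+o(1)}$ to the average. Regularity follows.

\emph{Closing the induction.} Row $i$ of $(\cA-\cA^i)(X^{t,i},Y^{t,i})$ has norm $g_t^i\le g_i$. By (\ref{eq:crude}), its other rows have Frobenius norm at most $C|X_i^{t,i}|$. The second term of $f_t^i$ is $O(\beta/\omega)=o(1)$. Hence $f_t^i\le g_i+CC_1$. For large $C_2$, the right side of (\ref{eq:rec}) with $s=i$ is therefore at most $D_i$.

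Row $i$ of $\cA^i(X^{t,i},Y^{t,i})$ equals row $i$ of $\cA_P(X^{t,i},Y^{t,i})$, whose norm is bounded in terms of $c_0,r,m$ only. Lemma~\ref{lem:svd}(a) gives $|\check X_i^{t+1,i}|\le C_1$ for a suitable $C_1$, chosen before $C_2$. It follows that $|X_i^{t+1}Q^{1/2}|\le C_1+D_i\le b$ for all $i$, that is, $\mathcal TX^{t+1}=X^{t+1}$. Since $\mathcal T$ is nonexpansive, (\ref{eq:rec}) also bounds $\delta_{t+1}^s$. Iterating this bound, and similarly iterating (\ref{eq:lip}) and (\ref{eq:onestep}), we get
\begin{equation}\label{eq:decay}
\delta_{t+1}^s\le\rho^{(t+1)/2}\delta_0^s+C\max_{u\le t}f_u^s,\qquad
\|X^{t+1}-\bar X\|_Q\le\rho^{(t+1)/2}\eta_0\sqrt n+C\sqrt{n/d}.
\end{equation}
This proves (\ref{eq:ind}) at time $t+1$.

\paragraph{Step 4: the limit.}
As long as the iterates stay in $\cG(\eta)$, (\ref{eq:lip}) gives $\|X^{t+1}-X^t\|_Q\le C\sqrt n\rho^{t/2}$. We have $X^{t_*}\in\cG(\eta/2)$. By Lemma~\ref{lem:contr}(c) and induction, all later iterates stay within $n^{-10}$ of $X^{t_*}$ and inside $\cG(\eta)$. They converge to a fixed point $\widehat X$; put $\widehat Y=Y(\widehat X)$. The singular value gaps there are strict. By Lemma~\ref{lem:contr}, the HOOI map is a strict contraction near $(\widehat X,\widehat Y)$ for the norm $\max\{\|X\|_Q,\omega\|Y\|_\F\}$, so the fixed point is stable.

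The second bound in (\ref{eq:decay}) now holds for all $t$. With Lemma~\ref{lem:contr}(a) and (\ref{eq:onestep}), it proves part~1 and
\begin{equation}\label{eq:final}
\|\widehat X-\bar X\|_\F+\omega\|\widehat Y-\bar Y\|_\F\le C\sqrt{n/d}.
\end{equation}
By (\ref{eq:good}), $\widehat X\in\cG(o(1))$. Lemma~\ref{lem:contr}(a) then gives part~2.

For part~3, $d\ge\log n$ implies $\beta\le C\sqrt{\log n/d}$. By (\ref{eq:split}), (\ref{eq:final}) and Lemma~\ref{lem:truth}, $\|\cA(\widehat X,\widehat Y)-\bar XG\|_\F\le C\sqrt{n/d}$. So $\widehat X_i=\cA(\widehat X,\widehat Y)_i\,(G^++O(d^{-1/2}))$. The signal part of this row of $\cA$ is $\bar X_iG+O(d^{-1/2})$. For the noise part, compare with $(X^{t_*,i},Y^{t_*,i})$ through (\ref{eq:split}). By (\ref{eq:f}) and (\ref{eq:decay}),
$$
|\cA_Z(\widehat X,\widehat Y)_i|\le C\big(f_{t_*}^i+\delta_{t_*}^i+\delta_{t_*-1}^i+n^{-9}\big)\le C\beta .
$$

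For part~4, apply Lemma~\ref{lem:contr}(b) with $\eta=o(1)$ and $d_0/d=o(1)$. By (\ref{eq:final}),
$$\|\widehat X-\Phi_1(\cA(\bar X,\bar Y))\|_\F=o(\sqrt{n/d}).$$
Let $\Xi=\cA_Z(\bar X,\bar Y)G^+=d^{-1}\sum_lZ_l\bar XQ_{\ell_l}Q^{-1}$. By Lemma~\ref{lem:svd}(b), $\Phi_1(\cA(\bar X,\bar Y))$ is within $C\sqrt n/d$ of $\bar X+\Pi^\perp\Xi$. Finally, $\EE\|\Xi-\Pi^\perp\Xi\|_\F^2\le C/d$, which is negligible.

\paragraph{Step 5: the spectral start is admissible.}
Run Steps 1--4 from $X^0=\bar X$ with the layer factor frozen at the all-ones column, so that the map is $X\mapsto\Phi(d^{-1}\sum_lA_lX)$. Replace $G$ by $\bar Q$, and $\|\cdot\|_Q$ by $\|\cdot\|_\F$. All terms that involve $\cB$ or a change in $Y$ disappear. The leading term in Lemma~\ref{lem:contr}(b) becomes $d^{-1}\sum_lZ_lD\bar Q^{-1}$. By Theorem~\ref{thm:conc} and (II), its norm is at most $((1+\varepsilon)^{-1}+o(1))\|D\|_\F$. Thus (\ref{eq:lip}) holds, and the induction and the convergence argument are unchanged.

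The limit $X^\circ$ satisfies $\alpha(X^\circ)\le Cd^{-1/2}$. By (\ref{eq:ind}) it is admissible, with the auxiliary matrices at time $t_*$ in the role of $X^{0,s}$. Its span is invariant under $\sum_lA_l$. By (\ref{eq:crude}) and $\zeta(\bar X)=o(1)$,
$$(nd)^{-1}X^{\circ\top}\Big(\sum_lA_l\Big)X^\circ=\bar Q+o(1).$$
So the eigenvalues on this span have modulus at least $d\sigma_r(\bar Q)-o(d)$. On the other hand, $\sigma_{r+1}(\sum_lA_l)\le\|\sum_lZ_l\|\le d_0+o(d)$, which is smaller by (II). Hence $X^\circ$ spans ${\rm SVD}_r(\sum_lA_l)$. \qed

\subsection{Proof of Corollary~\ref{cor:cluster}}

Distinct rows of $\bar W$ are at least $\sqrt{2/L}$ apart, so the first claim follows from part~2 of Theorem~\ref{thm:conv}. In the MMSBM we have $\bar\Theta=\bar U\bar U^\top\bar\Theta$, and $\bar U$ and $\bar\Theta$ have the same column space. So the rows of $\bar U$ are constant on global communities, and distinct rows are at least $1/\|\bar\Theta\|\ge(mn)^{-1/2}$ apart. Part~3 now gives the last claim. Finally, suppose that true centres are $\delta$-separated and that $\|\widehat UO-\bar U\|_\F^2/\delta^2$ is a small fraction of the smallest cluster size. Then K-means misclassifies at most $C\|\widehat UO-\bar U\|_\F^2/\delta^2$ rows \citep[Lemma~5.3]{LR}. By (\ref{eq:final}), this is $O(n/d)$. \qed

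\subsection{Proof of Theorem~\ref{thm:unstable}}

Let $j$ attain the maximum in (\ref{eq:gamma}), and put $k=\lceil(1+\varepsilon)^2d^2/\gamma^2\rceil$. Let $n_*=n$ in part~1 and $n_*=n/L$ in part~2.

\paragraph{Step 1: there are many large stars.}
Let $\cJ$ be a set consisting of at least half of the layers of class $j$. Split the nodes into two halves. For a node in the first half, count the nodes in the second half that are joined to it in some layer of $\cJ$. These counts are independent. By (A3), each dominates ${\rm Bin}(\lfloor n/2\rfloor,cd/n)$, so it is at least $k$ with probability at least
$$
(cd/k)^ke^{-Cd}=\exp\big(-(1+o(1))k\log d\big)\ge n_*^{\varepsilon^2-1}.
$$
Here we used $k\asymp d^2$, $\log d\le\frac12\log\log n$ and the upper bound on $d$.

By the Chernoff bound, at least $c(n/n_*)n^{\varepsilon^3}$ nodes are centres of such stars, except with probability $\exp(-c(n/n_*)n^{\varepsilon^3})$. In part~1 we use this only for the full class. In part~2 we have $n/n_*=L$, so it holds w.h.p.\ for all of the at most $2^L$ sets $\cJ$ at once.

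W.h.p.\ $\Delta\le\log n$, and the union graph has at most $\log^2n$ loops, repeated edges and triangles. Discard the centres within distance one of these. From the rest, greedily choose $r+1$ centres at mutual distance at least four. We obtain $r+1$ disjoint stars, each with $k$ edges in layers of $\cJ$, whose nodes span no other edge in any layer.

\paragraph{Step 2: the core of a fixed point.}
Let $(U,W)$ be a fixed point with error at most $c_2$, in bases that attain the error. Put $X=\sqrt nU$, $Y=\sqrt LW$ and $T=\cA(X,Y)$. Let $\widehat G=X^\top T/n=(\widehat C_1,\dots,\widehat C_m)$, where the blocks are symmetric $r\times r$ matrices.

Since $Z_l$ is symmetric, $\|\bar X^\top\cA_Z(X,Y)\|/n\le C\kappa(\bar X)=o(1)$. Hence $\bar X^\top T/n=G+O(c_2)$. As $U$ spans a top singular subspace of $T$, we have $\|T\|=\sqrt n\|\widehat G\|$, and so $\|\widehat G-\bar X^\top T/n\|\le c_2\|\widehat G\|$. It follows that $\widehat G=G+O(c_2)$.

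Let $\cJ$ be the set of layers of class $j$ with $|Y_l-\bar Y_l|\le\sqrt{c_2}$. In part~1 this is the full class. In part~2 it omits at most $mc_2L$ layers, which is less than half of the class for small $c_2$. Define $\widehat Q_l=\sum_aY_{la}\widehat C_a$ and $\widehat Q=\sum_a\widehat C_a^2$. Then
\begin{equation}\label{eq:Qhat}
\widehat Q=Q+O(c_2),\qquad\widehat Q_l=Q_j+O(\sqrt{c_2})\quad(l\in\cJ).
\end{equation}

\paragraph{Step 3: a direction of positive curvature.}
For $V$ with $U^\top V=0$, let $U_x=(U+xV)(I+x^2V^\top V)^{-1/2}$. With $S_a=d^{-1}\sum_lY_{la}A_l$ we have $Ld^{-2}F(U_x,W)=\sum_a\|U_x^\top S_aU_x\|_\F^2$. The coefficient of $x^2$ in this expression is
$$\sum_a\|V^\top S_aU+U^\top S_aV\|_\F^2+2\,\mathcal Q(V),\qquad
\mathcal Q(V)=\frac1d\sum_l\langle\widehat Q_l,V^\top A_lV\rangle-{\rm tr}(V\widehat QV^\top).
$$
By (\ref{eq:gamma}), there are a row vector $v$ and a sign $\sigma$ with $vQv^\top=1$ and $vQ_jv^\top=\sigma\gamma$. For each star of Step~1, let $\xi\in\RR^n$ equal $1$ at the centre, $\sigma/\sqrt k$ at the leaves, and $0$ elsewhere. By (\ref{eq:Qhat}),
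$$
\mathcal Q(\xi v)=\frac{2\sqrt k}d\big(\gamma+O(\sqrt{c_2})\big)-2-O(c_2)\ge2\varepsilon-O(\sqrt{c_2})>0
$$
for small $c_2$. The stars are disjoint and no edge joins them. So $\mathcal Q(\xi v)>0$ for every nonzero linear combination $\xi$ of the $r+1$ vectors. One such combination satisfies the $r$ equations $U^\top\xi=0$. A fixed point is a critical point of $F$, and the Hessian of $F$ is positive in the direction $V=\xi v$. Hence the point is not a local maximizer.

\paragraph{Step 4: instability.}
Suppose that both gaps are strict. Consider $\|\bA\times_1U_1^\top\times_2U_2^\top\times_3W^\top\|_\F^2$ on the product of three Grassmannians, with Hessian blocks $\cH_{ab}$ at $(U,U,W)$. Each update in (\ref{eq:hooi}) maximizes this function in one argument, and the gaps make $\cH_{11}=\cH_{22}$ and $\cH_{33}$ negative definite. By symmetry, $\cH_{12}=\cH_{12}^\top$ and $\cH_{13}=\cH_{23}$. Differentiating the first-order conditions of the updates shows that the Jacobian is $\cD^{-1}\cO$, where
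$$
\cD=-\begin{pmatrix}2\cH_{11}&0\\0&\cH_{33}\end{pmatrix}\succ0,\qquad
\cO=\begin{pmatrix}2\cH_{12}&2\cH_{13}\\2\cH_{13}^\top&0\end{pmatrix}.
$$
The Hessian of $F$ is $\cO-\cD$. By Step~3, the symmetric matrix $\cD^{-1/2}\cO\cD^{-1/2}$ has an eigenvalue greater than one. So does the Jacobian, which is similar to it. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

W.h.p.\ some layer $l$ has an edge $\{i,k\}$ with $i\ne k$. Subspaces that contain $(e_i+e_k)/\sqrt2$ and $e_l$ show that $\|\widetilde\bA\|_\F^2=\max F\ge1$.

Let $T=\cM_3(\bA\times_1U^\top\times_2U^\top)$. The entries of $\bar W$ are $O(L^{-1/2})$ and the $A_l$ are nonnegative, so (\ref{eq:crude}) gives $\|\bar W^\top T\|_\F\le Cd/\sqrt L$. At a maximizer, $W$ spans a top singular subspace of $T$. Hence $WW^\top T=T\Pi$ for an orthogonal projection $\Pi$, and
$$|\langle\widetilde\bA,\EE\bA\rangle|\le\|\bar W^\top T\Pi\|_\F\|\EE\bA\|_\F\le Cd\,\|\EE\bA\|_\F/\sqrt L.$$
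Since $\|T\|\ge m^{-1/2}$, the span of $W$ contains a unit leading singular vector $w$ of $T$ with $|\bar W^\top w|\le Cd/\sqrt L$. This gives $\dist(W,\bar W)\ge\sqrt2-o(1)$. Finally, the entries of $\widehat W$ are $O(L^{-1/2})$ by Theorem~\ref{thm:conv}, so (\ref{eq:crude}) gives $F(\widehat U,\widehat W)\le Cd^2/L$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

We first show that w.h.p., for all $x,x'\in[-1,1]^n$ and $y\in[-1,1]^L$,
\begin{equation}\label{eq:cube}
\Big|\sum_ly_lZ_lx\Big|^2\le Cnd,\qquad\sum_l(x^\top Z_lx')^2\le CnM .
\end{equation}
As in \citet{GV}, convexity reduces each bound to at most $4^n$ pairs of sign vectors.

Fix $x$ and $y$, and replace each $Z_l$ by its upper, or by its strictly lower, triangular part. The coordinates $\xi_i$ of $\sum_ly_lZ_lx$ are then independent. Bernstein's inequality gives $\EE\exp(c\min\{|\xi_i|,11d\}^2/d)\le2$. Hence $\sum_i\min\{|\xi_i|,11d\}^2\le Cnd$, except with probability $8^{-n}$. For all signs we have $|\xi_i|\le\deg_i+d$, so the truncation affects only nodes in $H$. Since $\EE\sum_{i\in H}(\deg_i+d)^2=o(n)$, the first bound follows.

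The same argument gives the second bound. The variables $x^\top Z_lx'$ are independent over $l$ and have variance $O(M)$. They are at most $CM$ in absolute value if every layer has at most $2M$ edges, which holds w.h.p.

Now suppose that $\Err(t)\le c$, and align the bases with the truth. Shrinking the rows is a projection onto a convex set that contains the truth, so it does not increase the Frobenius error. The shrunken matrices therefore have singular values at least $1/2$. After orthonormalization and scaling, we obtain $X$ and $Y$ with rows of norm at most $2C_0$, and with $\alpha(X)$ and $\|Y-\bar Y\|_\F/\sqrt L$ of order $c$.

Then $\cA_P(X,Y)$ has the column space of $\bar U$, with $r$-th singular value at least $c_0\sqrt n/2$. Likewise $\cB_P(X)$ has the column space of $\bar W$, with $m$-th singular value at least $c_0\sqrt L/2$. By (\ref{eq:cube}), $\|\cA_Z(X,Y)\|_\F\le C\sqrt{n/d}$ and $\|\cB_Z(X)\|_\F\le C\sqrt{L/d}$. Wedin's inequality gives $\Err(t+1)\le Cd^{-1/2}\le c$, and the theorem follows by induction. \qed

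\end{document}
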